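# The Exponential Cost of Latent Lorentz Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent symmetry discovery models a nonlinear group action by an encoder, a linear representation and a decoder, and trains them so that random group elements preserve the latent distribution. The guarantee of Yang et al. (2024) covers compact groups, while their experiments include the Lorentz group. We determine how well the training objective can be met for noncompact semisimple groups, using the population loss, an optimal discriminator, and a fixed sampler with a density and an exponential moment. For a connected semisimple matrix group without compact factors, any model that moves a fixed fraction of the data by a fixed distance has excess adversarial loss $\Omega(1/\log^2(k+R))$. Here $k$ is the latent dimension, and $R$ is the decoder's Lipschitz constant times the standard deviation of the latent code. The bound is uniform over all encoders and representations. For smooth volume-preserving actions on closed manifolds, we match it with continuous encoders, keeping either $k$ or $R$ bounded. For such a nontrivial action, accurate models with excess loss $\varepsilon$ therefore have optimal size $k+R=\exp\Theta(\varepsilon^{-1/2})$.

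## 1 Introduction

A symmetry is easiest to use when it acts linearly. LaLiGAN (Yang et al., 2024) searches for coordinates in which it does. The model writes an action as $g\cdot x\approx\psi(\pi(g)\phi(x))$, with an encoder $\phi$, a representation $\pi$ and a decoder $\psi$. A discriminator compares the latent codes with their randomly transformed copies.

Theorem 4.1 of that paper shows that this decomposition approximates certain actions of compact groups. The authors ask for a theory of more general actions, pointing to two noncompact experiments: Lorentz symmetry in top tagging, and scaling with rotation in the Lotka–Volterra system.

For the Lorentz group, classical results on random matrix products show that a nontrivial model cannot attain the optimal adversarial loss exactly. They do not say how close it can come. Their quantitative forms concern a fixed representation, whereas a latent model chooses its representation, dimension and basis. A moderately large latent space might therefore make the obstruction negligible.

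We show that it does not. Our key observation is that a code which stays bounded under many group elements must have rapidly growing components in a norm adapted to the representation. In dimension $k$, the logarithm of this norm is $O(k)$ on such codes, and once large it grows geometrically. The extra dimensions can thus hide the drift of the group for only $O(\log k)$ steps.

In the setting of Section 3, our contributions are:

- A lower bound of order $1/\log^2(k+R)$ on the excess loss of models that move the data, for semisimple matrix groups without compact factors. The data distribution is arbitrary.
- Two constructions that attain this rate for smooth volume-preserving actions of any connected matrix group on a closed manifold. One has bounded $k$, and the other has bounded $R$.
- A separation between the two noncompact groups in the LaLiGAN experiments. For the same class of actions and a centered Gaussian sampler, scaling with rotation admits the faster rate $\log^{-4+o(1)}(k+R)$.

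## 2 Related Works

**Adversarial symmetry discovery.** SymmetryGAN (Desai et al., 2022) and LieGAN (Yang et al., 2023) learn transformations that preserve a distribution. LieGAN is shown to reach zero divergence under a uniformity hypothesis along orbits. The possible absence of invariant distributions for noncompact groups is a recognized difficulty (Zhou et al., 2026). We quantify it when the coordinates are also learned.

**Linearizing group actions.** A smooth action of a compact Lie group on a closed manifold embeds equivariantly in a representation (Mostow, 1957; Palais, 1957). Wang et al. (2026) give effective dimensions for embeddings of this type, and Kvalheim and Arathoon (2023) study linearizing embeddings of flows. Our lower bound allows approximate models, whose encoders need not be equivariant or injective.

**Random walks on semisimple groups.** For the groups in our lower bound, a stationary probability measure on a representation is supported on the fixed vectors. This follows from the expansion of random products (Furstenberg, 1963; see Prohaska et al., 2021). Eskin and Margulis (2004) express expansion as a contraction inequality for negative powers of the norm. For a fixed representation and norm, that inequality already yields the dependence on $R$ in our bound. We borrow their method, and the use of sublevel estimates in it (see Katz, 2023). What is new, to our knowledge, is the uniformity over representations and norms, with the sharp dependence on $k$. Gekhtman et al. (2026) prove a structure theorem for almost stationary measures of higher-rank simple groups. It concerns almost invariance and projective factors, and does not cover the Lorentz group, which has rank one.

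## 3 Invariance vs Stationarity

A *matrix group* is a closed connected subgroup $G\le \mathrm{GL}(p,\mathbb R)$. Fix a left-invariant Riemannian metric. Write $\ell(g)$ for the distance to the identity, and $B_r=\{\ell\le r\}$.

A *sampler* is a probability measure $\gamma$ on $G$ that has a density and satisfies $\int e^{\alpha\ell}d\gamma<\infty$ for some $\alpha>0$. The LaLiGAN sampler $\exp(\sum_i w_iL_i)$, with standard Gaussian $w$ and a basis $L_1,\dots,L_d$ of the Lie algebra, is an example.

Let $\mu$ be a data distribution on $\mathbb R^n$. A *model* consists of a measurable encoder $\phi$ with values in $\mathbb R^k$, a continuous representation $\pi:G\to\mathrm{GL}(k,\mathbb R)$, and a Lipschitz decoder $\psi:\mathbb R^k\to\mathbb R^n$. Input-output pairs are covered by concatenation.

Take independent $x\sim\mu$ and $g\sim\gamma$. Let $\nu$ be the law of $z=\phi(x)$, and $\gamma*\nu$ the law of $\pi(g)z$. The excess adversarial loss is

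$$
\mathrm{gap}=\log4+\sup_D\ \mathbb E\big[\log D(z)+\log(1-D(\pi(g)z))\big],
$$

where $D$ ranges over measurable maps into $(0,1)$. This is twice the Jensen–Shannon divergence between $\nu$ and $\gamma*\nu$ (Goodfellow et al., 2014). The loss therefore measures *stationarity*, which is weaker than invariance under each group element.

Let $\mathrm{TV}$ be the total variation distance, and $H$ the $L^2$ distance between square roots of densities. Both decrease under Markov kernels, and $H^2\le2\,\mathrm{TV}$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{TV}(\nu,\gamma*\nu)^2\le\mathrm{gap}\le2H(\nu,\gamma*\nu)^2. \tag{1}
$$

The *range* of a model is

$$
R=\mathrm{Lip}(\psi)\,\big(\mathbb E\|z-\mathbb Ez\|^2\big)^{1/2}.
$$

It is unchanged by rescaling the latent space. Since the trivial representation has zero gap, we require the model to move the data. For $\Delta,\beta>0$, a model is *$(\Delta,\beta)$-active* if

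$$
\mathbb P\big(\|\psi(\pi(g)z)-\psi(z)\|\ge\Delta\big)\ge\beta .
$$

A *smooth symmetric dataset* is a closed smooth submanifold $\mathcal M\subset\mathbb R^n$ of positive dimension, a distribution $\mu$ with smooth positive density on $\mathcal M$, and a smooth action of $G$ preserving $\mu$. A model of it is *$(r,\eta)$-accurate* if

$$
\|\psi(\pi(g)\phi(x))-g\cdot x\|\le\eta\qquad\text{for all }x\in\mathcal M,\ g\in B_r .
$$

This is the notion of approximation used by Yang et al. (2024), and the case $g=e$ bounds the reconstruction error. When $G$ is compact, a Mostow–Palais embedding gives zero error and zero gap with finite $k$ and $R$.

## 4 The Adversarial Gap of Noncompact Symmetries

### 4.1 A Lower Bound for All Representations

**Theorem 4.1 (Lower Bound).** *Let $G$ be a semisimple matrix group without compact factors, $\gamma$ a sampler, and $\beta>0$. There is $c=c(G,\gamma,\beta)>0$ such that, for every data distribution and every $\Delta>0$, each $(\Delta,\beta)$-active model satisfies*

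$$
\sqrt{\mathrm{gap}}\ \ge\ \mathrm{TV}(\nu,\gamma*\nu)\ \ge\ \frac{c}{\log(2+k+R/\Delta)} .
$$

**Proof Sketch.** We split a code into isotypic components. The random walk expands each nontrivial component at a rate proportional to its highest weight, with constants independent of the representation. Consider the codes that are moved appreciably but stay bounded. A complex-analytic estimate shows that each is about to cross one of $O(\log(2+k+R/\Delta))$ levels. Summing one bounded potential per level gives a test that distinguishes $\nu$ from $\gamma*\nu$. The full proof is in Appendix B.

**Corollary 4.2.** *In Theorem 4.1, suppose that $\mu$ has finite variance, and that $\phi,\psi$ are feedforward networks with 1-Lipschitz activations and $L$ affine layers in total. Let all widths and spectral norms be at most $W$, where $W\ge2$. If the gap is at most $\varepsilon$, then $L\log W\ge c\,\varepsilon^{-1/2}$, where $c>0$ depends only on $G,\gamma,\beta,\Delta,\mu$.*

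*Proof.* We have $k\le W$ and $R\le W^L(\mathbb E\|x-\mathbb Ex\|^2)^{1/2}$. ∎

In particular, networks with one hidden layer, as in the theorem of Yang et al. (2024), need exponentially large widths or weights.

### 4.2 Matching Constructions

**Theorem 4.3 (Upper Bound).** *Fix a matrix group, a sampler, a smooth symmetric dataset and $r,\eta>0$. There is $C$ such that, for each $T\ge C$, there are $(r,\eta)$-accurate models with continuous encoders and $\mathrm{gap}\le C/T^2$ of both of the following types.*

1. *$k=p^2+n$ and $R\le e^{CT}$. If $\dim\mathcal M\ge\dim G$, then also $\mathrm{Lip}(\phi),\mathrm{Lip}(\psi)\le e^{CT}$.*
2. *$k\le e^{CT}$ and $R\le C$, with a linear decoder.*

**Proof Sketch.** A tapered average of the first $O(T)$ steps of the random walk is almost stationary on $G$. We read a sample $h$ from it off the fine position of $x$. We then encode $x$ by $h$ and a rounded copy of $h^{-1}\cdot x$. Invariance of $\mu$ makes the two parts almost independent. Lifting this model to a space of monomials exchanges range for dimension. The full proof is in Appendix C.

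### 4.3 The Optimal Rate

Let $\mathcal E(k,R)$ be the infimum of the gap over $(r,\eta)$-accurate models with dimension at most $k$ and range at most $R$.

**Corollary 4.4.** *Let $G$ be a semisimple matrix group without compact factors. Fix a sampler and a smooth symmetric dataset on which $G$ acts nontrivially. For all sufficiently large $r$ and sufficiently small $\eta>0$, there are $c,C>0$ such that*

$$
\frac{c}{\log^2(k+R)}\le\mathcal E(k,R)\le\frac{C}{\log^2(k+R)}\qquad\text{for all }k,R\ge C .
$$

*Proof.* The points not fixed by $G$ form a nonempty open set. Their stabilizers are proper closed subgroups, and hence $\gamma$-null. So there are $r_0,\Delta,\beta>0$ with $\mathbb P(g\in B_{r_0},\ \|g\cdot x-x\|\ge3\Delta)\ge\beta$. For $r\ge r_0$ and $\eta\le\Delta$, accurate models are $(\Delta,\beta)$-active, and Theorem 4.1 applies.

For the upper bound, take $T$ to be a small multiple of $\log\max(k,R)$ in Theorem 4.3. Use type 1 if $R\ge k$, and type 2 otherwise. ∎

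## 5 Two Noncompact Groups

**The Lorentz group.** The group $\mathrm{SO}^+(1,3)$ is simple and noncompact, so Theorem 4.1 applies to it on any data. For an instance of Corollary 4.4, take $\mathcal M=\mathrm{SO}^+(1,3)/\Gamma$ with $\Gamma$ a cocompact lattice, embedded in some $\mathbb R^n$. These data are bounded and exactly Lorentz invariant. Nevertheless, accurate models with gap $\varepsilon$ have optimal size $k+R=\exp\Theta(\varepsilon^{-1/2})$. The cost comes entirely from making the action linear.

**Scaling with rotation.** Noncompactness alone does not force this rate.

**Proposition 5.1.** *For $G=\mathbb R_{>0}\times\mathrm{SO}(2)$ with a centered Gaussian sampler, Theorem 4.3 holds with $\mathrm{gap}\le C(\log T/T)^4$.*

The proof is in Appendix C.

## 6 Discussion

We have determined, up to constants, the best adversarial loss of latent linear models for smooth volume-preserving actions of semisimple matrix groups without compact factors. Accurate models can approach the optimal loss, but only at a logarithmic rate in their dimension and range.

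The results concern an optimal discriminator and an exact representation of a fixed group. The constants depend on the sampler, and a restricted discriminator may report a smaller loss. Our constructions use continuous or Lipschitz maps. We do not claim that finite networks attain the upper bound, because the gap is not continuous under uniform approximation of the encoder. We leave open the sharp rates for groups that are not semisimple, such as the Poincaré group.

## References

- Derriennic, Y. and Guivarc'h, Y. Théorème de renouvellement pour les groupes non moyennables. *C. R. Acad. Sci. Paris*, 1973.
- Desai, K., Nachman, B., and Thaler, J. Symmetry discovery with deep learning. *Phys. Rev. D*, 2022.
- Eskin, A. and Margulis, G. Recurrence properties of random walks on finite volume homogeneous manifolds. In *Random Walks and Geometry*, 2004.
- Furstenberg, H. Noncommuting random products. *Trans. AMS*, 1963.
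- Gekhtman, I., Machado, S., Solan, O., and Yifrach, Y. The structure of almost stationary measures. arXiv:2608.01466, 2026.
- Goodfellow, I. et al. Generative adversarial nets. *NeurIPS*, 2014.
- Katz, A. Margulis' inequality for translates of horospherical orbits and applications to equidistribution. arXiv:2310.00169, 2023.
- Kvalheim, M. and Arathoon, P. Linearizability of flows by embeddings. Preprint, 2023.
- Mostow, G. Equivariant embeddings in Euclidean space. *Ann. of Math.*, 1957.
- Palais, R. Imbedding of compact, differentiable transformation groups in orthogonal representations. *J. Math. Mech.*, 1957.
- Prohaska, R., Sert, C., and Shi, R. Expanding measures: random walks and rigidity on homogeneous spaces. arXiv:2104.09546, 2021.
- Vessella, S. A continuous dependence result in the analytic continuation problem. *Forum Math.*, 1999.
- Wang, R. T., Lim, L.-H., and Ye, K. Linear representations of manifolds. arXiv:2605.14013, 2026.
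- Yang, J., Walters, R., Dehmamy, N., and Yu, R. Generative adversarial symmetry discovery. *ICML*, 2023.
- Yang, J., Dehmamy, N., Walters, R., and Yu, R. Latent space symmetry discovery. *ICML*, 2024. arXiv:2310.00105.
- Zhou, W., Foit, V., Hogg, D., and Villar, S. Enforcing symmetries on pre-trained ML models for physics. arXiv:2611.08992, 2026.

## Appendix A: Preliminaries on Semisimple Groups

In Appendices A and B, $G$ is semisimple without compact factors. Constants never depend on the representation, its dimension or the data.

Let $G_{\mathbb C}$ be the simply connected group with Lie algebra $\mathfrak g_{\mathbb C}$. Its connected subgroup with Lie algebra $\mathfrak g$ is a finite cover of $G$. We replace $G$ by this cover and lift $\gamma$ uniformly on the fibers. Every representation then extends holomorphically to $G_{\mathbb C}$.

Fix a Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. Let $U\subset G_{\mathbb C}$ be the compact real form with Lie algebra $\mathfrak u=\mathfrak k\oplus i\mathfrak p$, and give $\mathfrak g_{\mathbb C}$ a $U$-invariant norm. Each $g\in G$ is uniquely $\kappa\exp X$ with $\kappa\in G\cap U$ and $X\in\mathfrak p$. Set

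$$\omega(g)=\min_i|X_i|,$$

where $X_i$ are the components of $X$ in the simple ideals $\mathfrak g_i$ of $\mathfrak g$.

Let $\tau_\chi$ be the irreducible representation of $G_{\mathbb C}$ with highest weight $\chi$. It has dimension $d_\chi$ and a $U$-invariant norm. Fix a Weyl-invariant Euclidean norm on weights with $|\chi|\ge1$ for $\chi\ne0$. For a representation $\pi$ on $\mathbb C^k$, define

$$
\|z\|_U^2=\int_U\|\pi(u)z\|^2\,du ,
$$

using the Haar probability measure. Write $z=\sum_\chi z_\chi$ for the isotypic decomposition, so that $z_0$ is the fixed component.

**Lemma A.1.** *Let $\chi\ne0$ occur in $\pi$, and let $v$ lie in its isotypic component.*

- *(a) $|\chi|\le Ck$ and $d_\chi\le e^{C|\chi|}$.*
- *(b) For $g\in G$, $\|\pi(g)v\|_U\le e^{C|\chi|\ell(g)}\|v\|_U$. For $g$ in a compact set $\Omega\subset G_{\mathbb C}$, both $\|\pi(g)v\|_U$ and $\|\pi(g)v\|$ are at most $e^{C_\Omega|\chi|}\|v\|_U$.*
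- *(c) For $g\in G$, $\sup_{u\in U}\|\pi(gu)v\|_U\ge d_\chi^{-1/2}\|\tau_\chi(g)\|\,\|v\|_U$.*
- *(d) For $g\in G$, $\log\|\tau_\chi(g)\|\ge c|\chi|\,\omega(g)$.*

*Proof.* (a) For each simple root $\alpha$, the $\alpha$-string through $\chi$ contains $\langle\chi,\alpha^\vee\rangle+1$ weights, and this number is at most $k$. The second bound follows from Weyl's dimension formula.

(b) All weights of $\tau_\chi$ have norm at most $|\chi|$. Splitting $Y\in\mathfrak g_{\mathbb C}$ along $\mathfrak u\oplus i\mathfrak u$ gives $\|d\tau_\chi(Y)\|\le C|\chi||Y|$. Integrating along paths proves the bounds in $\|\cdot\|_U$. Every $w$ in the component satisfies $w=d_\chi\int_U\overline{\operatorname{tr}\tau_\chi(u)}\,\pi(u)w\,du$. By Cauchy–Schwarz, $\|w\|\le d_\chi\|w\|_U$, which gives the remaining bound.

(c) By Schur orthogonality, $\int_U\|\pi(gu)v\|_U^2\,du=d_\chi^{-1}\|\tau_\chi(g)\|_{\mathrm{HS}}^2\|v\|_U^2$.

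(d) The left side is $\chi(X^+)$, where $X^+$ is the dominant $U$-conjugate of $X\in i\mathfrak u$. In an irreducible root system, any two fundamental weights have strictly positive inner product. Hence $\chi(X^+)\ge c\sum_{\mathfrak s}|\chi_{\mathfrak s}||X_{\mathfrak s}|$, summed over the simple ideals $\mathfrak s$ of $\mathfrak g_{\mathbb C}$. Each $\mathfrak s$ lies in the complexification of some $\mathfrak g_i$. The projection $\mathfrak g_i\to\mathfrak s$ is a nonzero homomorphism, so it is injective and $|X_{\mathfrak s}|\ge c|X_i|$. ∎

Let $S_m=g_m\cdots g_1$, with independent $g_j\sim\gamma$.

**Lemma A.2.** *There is $c>0$ such that $\mathbb P(\omega(S_m)\le cm)\to0$.*

*Proof.* We use the theorem of Derriennic and Guivarc'h (1973): on a nonamenable locally compact group, convolution on $L^2$ by a probability measure whose support generates a dense subgroup has spectral radius below one.

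Let $\gamma_i$ be the image of $\gamma$ in the adjoint group of $\mathfrak g_i$, which is nonamenable. Let $\check\gamma_i$ be its image under inversion. The symmetric measure $\check\gamma_i*\gamma_i$ has a density, so its support generates this connected group. Thus convolution by $\gamma_i$ has norm $\varrho<1$.

In this group, let $Q=\{|X_i|\le cm\}$ and let $B$ be the unit ball. Balls have at most exponential volume, so

$$
\gamma_i^{*m}(Q)\operatorname{vol}(B)\le\langle\gamma_i^{*m}*1_B,1_{QB}\rangle\le\varrho^m\sqrt{\operatorname{vol}(B)\operatorname{vol}(QB)}\le\varrho^me^{C(cm+1)} .
$$

Choose $c$ small and sum over $i$. ∎

The next lemma is a form of the classical two-constants theorem (compare Vessella, 1999).

**Lemma A.3.** *For each $b\in(0,1)$, there are $\theta\in(0,1)$ and a compact set $\Omega$ with $U\subset\Omega\subset G_{\mathbb C}$ such that the following holds. If $E\subset G$ and $\gamma(E)\ge b$, then $E$ meets $\Omega$, and*

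$$
\sup_U\|F\|\le\Big(\sup_E\|F\|\Big)^{\theta}\Big(\sup_\Omega\|F\|\Big)^{1-\theta}
$$

*for every holomorphic map $F$ from $G_{\mathbb C}$ to a finite-dimensional Hermitian space.*

*Proof.* Let $f\le0$ be subharmonic near the disc $|w|\le2$, with $f\le-1$ on a subset of $[-1,1]$ of measure at least $b'$. The Poisson integral on the upper half-disc gives $f\le-cb'$ on $|w-i/2|\le1/4$. Comparison with the harmonic measure of this small disc gives $f\le-c(b')$ on $|w|\le1$.

The same holds for plurisubharmonic functions on polydiscs, with a subset of $[-1,1]^d$ of measure at least $b'$. Indeed, the points $x'\in[-1,1]^{d-1}$ whose slice has length at least $b'/2^d$ have measure at least $b'/4$. For those points, $f(x',w_d)\le-c$ whenever $|w_d|\le1$. Now fix $w_d$ and use induction.

Consider the charts $w\mapsto g\exp(\epsilon\sum w_jL_j)$ for $g\in G_{\mathbb C}$, with a fixed small $\epsilon$. Finitely many real cubes of charts centered in $G$ cover $\gamma$-mass at least $1-b/2$. Since $\gamma$ has a density, $E$ meets one of them in Lebesgue measure at least some $b'>0$ independent of $E$.

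By connectedness, each of these charts can be joined to any point of $U$ by a finite chain of charts, each centered in the open unit polydisc of its predecessor. Finitely many chains suffice, since $U$ is compact. Let $\Omega$ be the union of their closed polydiscs of radius 2. Applying the polydisc estimate along the chains shows that $f\le0$ on $\Omega$ and $f\le-1$ on $E$ imply $f\le-\theta$ on $U$.

Put $a=\sup_E\|F\|$ and $a'=\sup_\Omega\|F\|$. If $0<a<a'$, take $f=\log(\|F\|/a')/\log(a'/a)$. The case $a=0$ follows by a limit, and the case $a\ge a'$ is immediate. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Uniform Expansion

**Lemma B.1.** *There is $s>0$ such that, for every $\varrho>0$, some $m\ge1$ satisfies*

$$
\mathbb E\,\|\pi(S_m)v\|_U^{-s/|\chi|}\le\varrho\,\|v\|_U^{-s/|\chi|}
$$

*for all $\pi$, all $\chi\ne0$ and all nonzero $v$ in the $\chi$-isotypic component.*

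*Proof.* Normalize $\|v\|_U=1$. Let $g_0\sim\gamma$ be independent of $S_m$, and set

$$Y=|\chi|^{-1}\log\|\pi(S_mg_0)v\|_U .$$

By Lemma A.1(b), $|Y|\le Z:=C\sum_{j=0}^m\ell(g_j)$, and $\mathbb EZ^2\le C_1m^2$. By Lemmas A.1(d) and A.2, there is $c_1>0$ such that $\log\|\tau_\chi(S_m)\|\ge c_1m|\chi|$ for all $\chi$, with probability tending to one. Fix $\delta\in(0,1/4]$ with $\sqrt{2\delta C_1}\le c_1/4$.

Condition on $S_m$. Put $a=\|\tau_\chi(S_m)\|$ and $F(g)=\pi(S_mg)v$, and take $\Omega$ from Lemma A.3 with $b=\delta$. Lemma A.1 gives

$$
\sup_U\|F\|_U\ge ae^{-C|\chi|},\qquad\sup_\Omega\|F\|_U\le ae^{C_\Omega|\chi|}.
$$

By Lemma A.3, $\sup_E\|F\|_U>ae^{-C_\delta|\chi|}$ whenever $\gamma(E)\ge\delta$. So the set where $\|F\|_U\le ae^{-C_\delta|\chi|}$ has $\gamma$-measure below $\delta$.

For large $m$, it follows that $Y\ge c_1m-C_\delta\ge0$ with probability at least $1-2\delta$. Applying Cauchy–Schwarz on the complementary event,

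$$
\mathbb EY\ge\tfrac12(c_1m-C_\delta)-\tfrac14c_1m\ge1
$$

for a fixed large $m$. The exponential moment of $\gamma$ now gives, for a fixed small $s$,

$$
\mathbb Ee^{-sY}\le1-s+s^2\,\mathbb E[Z^2e^{sZ}]\le1-s/2 .
$$

Neither $m$ nor $s$ depends on $\pi$, $\chi$ or $v$. Iterating over blocks of $m+1$ steps gives any prescribed $\varrho$. ∎

### B.2 Logarithmically Many Levels

Fix $\bar z\in\mathbb R^k$ and $\Lambda\ge1$. Define

$$
E_z=\{g\in G:\ \|\pi(g)z-\bar z\|\le1,\ \ \|\pi(g)z-z\|\ge1/\Lambda\},\qquad A=\{z:\gamma(E_z)\ge\beta/2\},
$$

$$
N_t(z)=\max_{\chi\ne0}\big(\log\|z_\chi\|_U+t|\chi|\big).
$$

**Lemma B.2.** *There are $t,C$, depending only on $G,\gamma,\beta$, and a set $\mathcal B\subset\mathbb R$ with $|\mathcal B|\le C\log(1+k+\Lambda)$, such that each $z\in A$ satisfies $N_0(z)\le b\le N_t(z)$ for some $b\in\mathcal B$.*

*Proof.* Take $\theta,\Omega$ from Lemma A.3 for the mass $\beta/2$. The weights lie in a lattice, so we can choose $t\ge1$ with $\sum_{\chi\ne0}e^{(C_\Omega-t)|\chi|}\le1/2$, summed over all nonzero dominant weights. By Lemma A.1(b),

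$$
\sup_{g\in\Omega}\|\pi(g)(z-z_0)\|\le\tfrac12e^{N_t(z)} . \tag{2}
$$

Fix $z\in A$. Applying (2) at $e$ and at some $g\in E_z\cap\Omega$ gives $1/\Lambda\le e^{N_t}$. Together with $1\le|\chi|\le Ck$, this yields

$$
N_t\ge-\log\Lambda,\qquad N_0+1\le N_t\le N_0+Ctk . \tag{3}
$$

Next let $F(g)=\pi(g)z-\bar z$ and $y=\sup_U\|F\|$. Orthogonality of matrix coefficients gives

$$
y^2\ge\int_U\|F\|^2=\|z_0-\bar z\|^2+\sum_{\chi\ne0}\|z_\chi\|_U^2 .
$$

Thus $y\ge e^{N_0}$, and (2) gives $\sup_\Omega\|F\|\le y+e^{N_t}$. Since $\|F\|\le1$ on $E_z$, Lemma A.3 implies

$$y^{1/(1-\theta)}\le y+e^{N_t}.$$

As $1/(1-\theta)>1+\theta$, there is $a_0\ge1$ such that $y^{1/(1-\theta)}-y\ge y^{1+\theta}$ whenever $y\ge e^{a_0}$. Combining this with (3),

$$
N_0\ge a_0\quad\Longrightarrow\quad N_t\ge(1+\theta)N_0\ \text{ and }\ N_0\le Ctk/\theta . \tag{4}
$$

Let $\mathcal B$ consist of the numbers $j-\log\Lambda$ that are at most $a_0+1$, and the numbers $(1+\theta)^j$ that are at most $2Ctk/\theta$, for integers $j\ge0$. It has the claimed size. There are three cases.

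- If $N_0\le-\log\Lambda$, take $b=-\log\Lambda$.
- If $-\log\Lambda<N_0<a_0$, take a number of the first kind in $[N_0,N_0+1]$.
- If $N_0\ge a_0$, take a number of the second kind in $[N_0,(1+\theta)N_0]$.

In each case, (3) or (4) gives $b\le N_t$. ∎

### B.3 Proof of Theorem 4.1

We may assume that $R<\infty$ and $\mathrm{TV}(\nu,\gamma*\nu)\le\beta/8$. Set $\Lambda=\max(1,\sqrt{8/\beta}\,R/\Delta)$. Rescale the latent space so that $\mathrm{Lip}(\psi)=\Lambda\Delta$, and let $\bar z=\mathbb Ez$. Then $\mathbb E\|z-\bar z\|^2\le\beta/8$.

By Chebyshev's inequality, $\nu$ gives mass at most $\beta/8$ to the exterior of the unit ball about $\bar z$. So $\gamma*\nu$ gives it mass at most $\beta/4$. Activity implies that $\|\pi(g)z-z\|\ge1/\Lambda$ with probability at least $\beta$. Therefore

$$
3\beta/4\le\int\gamma(E_z)\,d\nu(z)\le\nu(A)+\beta/2,
$$

and $\nu(A)\ge\beta/4$.

Take $t,\mathcal B$ from Lemma B.2. Take $s$ from Lemma B.1, and then $m$ for $\varrho=e^{-st}/2$. Let $Pf(z)=\int f(\pi(g)z)\,d\gamma(g)$. For $b\in\mathcal B$, define

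$$
V_b(z)=\min\{1,M_b(z)\},\qquad M_b(z)=\min_{\chi\ne0}\big(e^b/\|z_\chi\|_U\big)^{s/|\chi|},
$$

with $1/0=\infty$. The expectation of a minimum is at most the minimum of the expectations, so Lemma B.1 gives

$$
P^mV_b\le\min\{1,\varrho M_b\}\le V_b .
$$

If $N_0(z)\le b\le N_t(z)$, then $1\le M_b(z)\le e^{st}$. In that case $V_b(z)=1$ and $P^mV_b(z)\le1/2$.

Put $f=\sum_{j=0}^{m-1}\sum_{b\in\mathcal B}P^jV_b$. Then $0\le f\le m|\mathcal B|$, and Lemma B.2 gives

$$
f-Pf=\sum_{b\in\mathcal B}(V_b-P^mV_b)\ge\tfrac12\,1_A .
$$

Integrating against $\nu$,

$$
\beta/8\le\int f\,d\nu-\int f\,d(\gamma*\nu)\le m|\mathcal B|\;\mathrm{TV}(\nu,\gamma*\nu).
$$

The bound on $|\mathcal B|$ and (1) complete the proof. ∎

## Appendix C: Proofs of the Upper Bounds

Here $G$ is any matrix group. Constants may depend on $G$, $\gamma$, the smooth symmetric dataset, $r$ and $\eta$, but not on $T$.

### C.1 From Measures on the Group to Models

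**Proposition C.1.** *Let $T\ge2$ and $\delta=T^{-4}$. Let $\sigma_0$ be a probability measure on $G$ with $\sigma_0(B_T)\ge1-\delta$. There are $(r,\eta)$-accurate models of both types in Theorem 4.3, with continuous encoders, such that*

$$
H(\nu,\gamma*\nu)\le H(\sigma_0,\gamma*\sigma_0)+CT^{-2}.
$$

*The constants do not depend on $\sigma_0$.*

*Proof.* **Step 1: Smoothing.** Let $\gamma_0$ be the law of $\exp(\epsilon\sum w_jL_j)$, with $w$ uniform on $[0,1]^d$ and $\epsilon$ small and fixed. Its density is smooth on an embedded cube and zero elsewhere. Hence its left translates satisfy $\mathrm{TV}(g\gamma_0,g'\gamma_0)\le C\ell(g^{-1}g')$.

Move the mass of $\sigma_0$ outside $B_T$ to $e$, and round points to a $\delta$-net of $B_T$ with at most $e^{CT}$ elements. Then round masses to multiples of $1/N$, for a sufficiently large $N\le e^{CT}$. This gives $g_1,\dots,g_N\in B_T$ such that

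$$
\sigma=\frac1N\sum_ig_i\gamma_0\qquad\text{satisfies}\qquad\mathrm{TV}(\sigma,\sigma_0*\gamma_0)\le C\delta .
$$

Right convolution commutes with left convolution and contracts $H$, so

$$
H(\sigma,\gamma*\sigma)\le H(\sigma_0,\gamma*\sigma_0)+C\sqrt\delta . \tag{5}
$$

**Step 2: The decoder.** On $\mathbb R^{p\times p}\times\mathbb R^n$, let $\pi(g)(h,y)=(gh,y)$. Choose $C_0$ so that $\gamma_0$ is supported in $B_{C_0}$. On $B_{T+C_0+r}\times\mathcal M$, define $\psi(h,y)=h\cdot y$.

This map is $e^{CT}$-Lipschitz in $y$, because $h$ is a product of $O(T)$ elements of $B_1$. Since $G$ is closed and $\mathcal M$ is compact, $\|g\cdot y-y\|\le C\|g-I\|$ for all $g\in G$. Therefore

$$\|h'\cdot y-h\cdot y\|\le C\|h'-h\|\,\|h^{-1}\|\le e^{CT}\|h'-h\| .$$

By Kirszbraun's theorem, $\psi$ extends to a $\lambda$-Lipschitz map on the latent space, with $\lambda=e^{CT}$.

**Step 3: Rounding.** Take a grid in $\mathbb R^n$ of mesh $\zeta=\eta/(2\lambda\sqrt n)$. By averaging over shifts, we can position it so that the points within $2\delta\zeta$ of a grid hyperplane have $\mu$-mass at most $4n\delta$. Call these points exceptional.

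Define $q:\mathbb R^n\to\mathbb R^n$ coordinatewise. A coordinate at distance at least $\delta\zeta$ from both ends of its grid interval goes to the midpoint, and we interpolate linearly elsewhere. Then $\|q(y)-y\|\le\eta/(2\lambda)$ and $\mathrm{Lip}(q)\le1/\delta$. Moreover, $q$ is constant on the $\delta\zeta$-ball about any nonexceptional point.

For a continuous map $h:\mathcal M\to B_{T+C_0}$, define

$$
\phi(x)=\big(h(x),\ q(h(x)^{-1}\cdot x)\big).
$$

Since $\psi(gh,h^{-1}\cdot x)=g\cdot x$ for $g\in B_r$, this model is $(r,\eta/2)$-accurate. Also $\|\phi\|\le e^{CT}$, so $R\le e^{CT}$.

**Step 4: The choice of $h$.** Let $n_0=\dim\mathcal M$. Locally there are coordinates in which $\mu$ is Lebesgue measure, obtained by integrating its density along the first coordinate. Fix a smooth triangulation with each simplex inside such a chart. The coordinate grid cubes of side $\xi$ that lie inside the simplices cover all but $C\xi$ of the mass. Choose $\xi=e^{-CT}$ so small that the uncovered mass is at most $\delta$, and every element of $B_{T+C_0}$ maps each cube to a set of diameter below $\delta\zeta$.

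Cut each cube into $N$ equal slabs, with affine coordinates $u\in[0,1]^{n_0}$ on each slab. If $n_0\ge d$, let $w(u)=(u_1,\dots,u_d)$. Otherwise, let $w(u)$ be the value at $u_1$ of a Hilbert curve. In both cases $w$ is continuous and carries the uniform measure to the uniform measure on $[0,1]^d$.

Let $c_i:[0,1]\to B_T$ be a minimizing geodesic from $e$ to $g_i$. Put $\rho(u)=\min\{1,\operatorname{dist}(u,\partial[0,1]^{n_0})/\delta\}$. On slab $i$ of each cube, define

$$
h=c_i(\rho(u))\,\exp\Big(\epsilon\rho(u)\sum_jw_j(u)L_j\Big),
$$

and set $h=e$ elsewhere. This map equals $e$ on slab boundaries, so it is continuous. When $n_0\ge d$, both $h$ and $\phi$ are $e^{CT}$-Lipschitz. Conditional on any cube, the law of $h(x)$ is within $2n_0\delta$ of $\sigma$ in total variation.

**Step 5: The latent law.** Regard the cubes and the uncovered set as cells. Given the cell of $x$, draw $x'$ independently from $\mu$ conditioned on that cell. The law of $(h(x),x')$ is within $C\delta$ of $\sigma\otimes\mu$.

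Since $\mu$ is invariant, the map $(h,x')\mapsto(h,h^{-1}\cdot x')$ preserves $\sigma\otimes\mu$. So, except with probability $C\delta$, the point $x$ lies in a cube and $h(x)^{-1}\cdot x'$ is nonexceptional. On this event, $q(h(x)^{-1}\cdot x)=q(h(x)^{-1}\cdot x')$. It follows that

$$
\mathrm{TV}(\nu,\ \sigma\otimes q_*\mu)\le C\delta .
$$

The group acts only on the first factor, so (5) gives the required estimate. This is the model of type 1.

**Step 6: Exchanging range for dimension.** All points $\pi(g)\phi(x)$ with $g\in B_r$ lie in a cube of side $e^{CT}$, in the fixed dimension $p^2+n$. Bernstein polynomials of coordinate degree $j$ approximate $\psi$ on this cube with error at most $e^{CT}/\sqrt j$. Hence a polynomial map of degree at most $e^{CT}$ approximates $\psi$ there within $\eta/2$.

Let $\iota(z)\in\mathbb R^{k'}$ list all monomials up to that total degree, so that $k'\le e^{CT}$. The polynomial map is $Q\iota$ for a linear map $Q$. Linear substitutions preserve degree, so $\iota(\pi(g)z)=\tilde\pi(g)\iota(z)$ for a representation $\tilde\pi$.

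For $\epsilon'>0$, let $Jv=(Qv,\epsilon'v)$, and identify the image of this injective map isometrically with $\mathbb R^{k'}$. Use the encoder $J\iota\phi$ and the representation $J\tilde\pi J^{-1}$. Decode by projecting onto the first component.

This model is $(r,\eta)$-accurate, and its decoder is linear and 1-Lipschitz. For small $\epsilon'$, its codes have norm at most $\max_{\mathcal M}\|x\|+\eta+1$, so $R\le C$. Finally, the equivariant map $J\iota$ does not increase $H(\nu,\gamma*\nu)$. This is the model of type 2. ∎

### C.2 Proof of Theorem 4.3

Let $m=\lfloor cT\rfloor$ for a small constant $c$. Take probability weights $a_j\propto\min(j,2m-j)^2$ for $0\le j\le2m$, and set $\sigma_0=\sum_ja_j\gamma^{*j}$. This is a tapered form of the usual Cesàro average. For large $T$, Markov's inequality gives

$$
\sigma_0(G\setminus B_T)\le e^{-\alpha T}\Big(\int e^{\alpha\ell}d\gamma\Big)^{2m}\le e^{-\alpha T/2}\le T^{-4}.
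$$

Convolution with $\gamma$ shifts the weights by one place. Their normalizing constant is at least $m^3/3$, so

$$
H(\sigma_0,\gamma*\sigma_0)^2\le\sum_{j=1}^{2m}\big(\sqrt{a_j}-\sqrt{a_{j-1}}\big)^2\le\frac6{m^2}.
$$

Proposition C.1 and (1) give $\mathrm{gap}\le C/T^2$. ∎

### C.3 Proof of Proposition 5.1

Use the logarithm of the scale as a coordinate on $\mathbb R_{>0}$. Under $\gamma$, it has law $\mathcal N(0,v)$ for some fixed $v$. Let $a=T/\log T$ and $\sigma_0=\mathcal N(0,a^2)\otimes\mathrm{Haar}$. Then $\sigma_0(G\setminus B_T)\le T^{-4}$ for large $T$, and $\gamma*\sigma_0=\mathcal N(0,a^2+v)\otimes\mathrm{Haar}$. The formula for the Hellinger distance between Gaussians gives

$$
H(\sigma_0,\gamma*\sigma_0)^2=2-2\left(\frac{2a\sqrt{a^2+v}}{2a^2+v}\right)^{1/2}=O(a^{-4}).
$$

Proposition C.1 and (1) complete the proof. ∎
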